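# Absence of long-range Turing order in one-dimensional continuum models with active and passive transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic reaction-transport models on a ring of length $L$. Molecules have continuous positions, diffuse or are carried by switching motors, and react through a smooth kernel of finite range. We do not assume detailed balance or expand in the system size $\Omega$. We prove that if the local densities have bounded moments, then no reaction network in this class sustains long-range periodic order, unless some species can move rigidly, that is, at a single velocity with no diffusion or degradation. This exception is necessary. Under a further bound on space-time averages of the density, the normalized power at wavenumber $k\neq0$ and time $t$ is $O(\min(t,L)^{-\theta})$, with $\theta=ck^2/(\Omega+k^2)$, and a pattern decorrelates within a time of order $\Omega L$. We prove both density bounds for a continuum version of the Kim–Bressloff synaptogenesis model with regularized inhibition. That model therefore has no Bragg peak at any finite copy number, on either side of the deterministic Turing threshold.

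## 1 Introduction

Turing [1] showed that reaction and transport can turn a uniform chemical state into a periodic one, and Gierer and Meinhardt [2] gave the standard activator-inhibitor realization. To explain the regular spacing of synapses in *C. elegans*, Brooks and Bressloff [3] replaced the diffusing inhibitor by a cargo of bidirectional motors. Kim and Bressloff [4] then added molecular noise to this reaction-diffusion-advection (RDA) model. As in earlier work on diffusive systems [5,6], they identified a stochastic Turing pattern with a peak of the power spectrum in the linear noise approximation.

The stability diagram of [4] has two patterned regions. In the stochastic region the peak is finite. It diverges on the boundary of the deterministic region, beyond which the approximation fails. This leaves open whether the deterministic region is an ordered phase at finite copy number. If it were, the pattern would stay in register over arbitrary distances, and the spectrum would have a Bragg peak, with height proportional to the length of the domain. Such scaling has been observed numerically in a compartment model when the copy number grows with the length [7].

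In equilibrium, low-dimensional crystalline order is excluded by theorems of Mermin–Wagner type [8–11]. They require a Gibbs distribution, and their conclusion can fail in driven systems. Physical arguments give order in two-dimensional flocks [12], in one-dimensional chains with correlated forcing [13], and in chains with long memory [14]. On the one-dimensional lattice, Gács [15] constructed local noisy dynamics that retain order forever. The closest general obstruction we know of, due to Mountford [16] and Ramírez and Varadhan [17], excludes periodicity in time for lattice systems, but not periodicity in space. Active transport adds a difficulty of its own: a motor has a fixed speed, so adding even a small drift changes the law of its path singularly.

In this paper we prove a Mermin–Wagner theorem for spatial translations in continuum reaction-transport systems arbitrarily far from equilibrium. Under a moment bound on the density, it identifies exactly which finite-state transport schemes forbid long-range order (Theorem 1). A second density bound yields power laws (Theorem 2). Both bounds hold for a continuum version of the synaptogenesis model (Theorem 3).

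The proof treats the history of the system as a two-dimensional configuration, a viewpoint familiar from cellular automata [18], and deforms it slowly, as in [9–11]. It uses integration by parts for jump processes [19] and Nummelin splitting [20], which have been combined in other settings [21]. The power law is an analogue of the McBryan–Spencer bound [22]. Their complex translation is not available here, and we replace it by a product of martingales.

Section 2 defines the model and states the results. Section 3 constructs the deformation, and section 4 applies it to the power spectrum. Section 5 discusses the scope of the results. The appendix treats single-molecule transport and the density bounds.

## 2 Microscopic model with active and passive transport

### 2.1 Transport and reactions

Molecules of finitely many species move on the ring $\mathbb T=\mathbb R/L\mathbb Z$, where $L\ge10$. The position of molecule $a$ at time $s$ is $X_a(s)$.

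Each species has finitely many internal states, between which it switches as a Markov chain. In state $\sigma$ a molecule has velocity $v_\sigma$, diffusivity $D_\sigma\ge0$ and degradation rate $\mu_\sigma\ge0$. It may also hop by $\pm h$ at state-dependent rates, with $h>0$ fixed. New molecules draw their state from a fixed distribution, and molecules move independently between reactions. This covers diffusion, the hopping rules of [4], and biased or pausing motors.

A **rigid class** is a nonempty set of internal states that cannot be left by switching, and on which $\mu_\sigma=D_\sigma=0$ and $v_\sigma$ is constant.

Let $K$ be a probability density supported in $[-1,1]$, with $\sqrt K\in C^1(\mathbb R)$ and $K(0)>0$. For a system size $\Omega\ge1$, the local concentration of species $i$ is
$$u_i(z,s)=\frac1\Omega\sum_{a\text{ of species }i}K(z-X_a(s)).$$

There are finitely many reactions. Reaction $\nu$ has $m\ge0$ reactants and $m'\ge0$ products of prescribed species. Each reactant is either consumed or left untouched as a catalyst. The reaction occurs with centre $z$, distinct reactants $\mathbf a=(a_1,\dots,a_m)$ and product positions $\mathbf y=(y_1,\dots,y_{m'})$ at the rate density
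$$\lambda=\Omega f_\nu(\mathbf u(z,s))\prod_{l=1}^{m}\frac{K(z-X_{a_l}(s))}{\Omega}\prod_{l=1}^{m'}K(y_l-z).\tag{2.1}$$
We assume that $\sqrt{f_\nu}$ is $C^1$ on the closed orthant, with gradient of polynomial growth. A constant $f_\nu$ gives mass action kinetics. The rates depend on species and positions, but not on internal states.

The **synaptogenesis model** has an activator $Z_1$ (CaMKII) and an inhibitor $Z_2$ (GLR-1, moving in either direction), with production rates
$$\emptyset\to Z_1:\quad\beta_1+\frac{\rho_1u_1^2}{\varepsilon+u_2},\qquad\qquad\emptyset\to Z_2:\quad\beta_2+\rho_2u_1^2.\tag{2.2}$$
Each summand counts as one reaction. There are two changes from [4]. The kernel $K$ replaces the fixed compartments, and the constant $\varepsilon>0$ keeps the rate finite where there is no inhibitor.

### 2.2 Density bounds

The process starts from an arbitrary finite configuration. Let
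$$N(x,s)=1+\Omega^{-1}\#\{\text{molecules that visit }[x-1,x+1]\text{ during }[s-1,s+1]\cap[0,\infty)\}.$$
We use two hypotheses.

**(H1)** The process does not explode, and for every $p\ge1$ there is $m_p$ such that $\mathbb E N(x,s)^p\le m_p$ for all $x$ and $s\ge0$.

**(H2)** There is $\gamma\in(0,1]$, and for every $p\geq1$ there is $m_p'$, such that
$$\mathbb P\Big(\int_QN^p>m_p'|Q|\Big)\le m_p'|Q|^{-\gamma}$$
for every rectangle $Q\subset\mathbb T\times[0,\infty)$ with sides at least 1.

Constants $c,C>0$ may depend on the transport, the reactions and the constants in these hypotheses. They do not depend on $\Omega$, $L$ or time. A constant $C_k$ may also depend on $k$, and is bounded on compact subsets of $\mathbb R\setminus\{0\}$.

### 2.3 Power spectrum and main results

Fix a species. With sums taken over its molecules, put
$$\hat u(k,t)=\frac1{\Omega L}\sum_ae^{-ikX_a(t)},\qquad k\in\frac{2\pi}{L}\mathbb Z.$$
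The equal-time power spectrum is $\Omega L\,\mathbb E|\hat u(k,t)|^2$. Long-range order at $k\ne0$ means that the normalized power $\mathbb E|\hat u(k,t)|^2$ stays bounded away from zero as $t,L\to\infty$.

A **limit state** is a weak limit of the laws of the configuration along a sequence $t,L\to\infty$, with $\Omega$ fixed and the density bounds uniform. Subsequential limits exist by (H1). A translation-invariant limit state has a spectral measure $\mathcal S$, defined by
$$\mathbb E\Big|\Omega^{-1}\sum_a\varphi(X_a)\Big|^2=\int|\hat\varphi(k)|^2\,\mathcal S(dk).$$
A Bragg peak is an atom of $\mathcal S$ at some $k\ne0$. We write $\mathsf T_b$ for translation of the configuration by $b$.

**Theorem 1.** *Suppose that no species has a rigid class and that (H1) holds. Let $2\le r\le\min(t,L)$.*

*(i) Let $F$ and $H$ be measurable functions of the configuration at time $t$, bounded by 1. Suppose that $F$ depends only on $[-r^{1/4}/2,r^{1/4}/2]$ and $H$ only on the complement of $[-2\sqrt r,2\sqrt r]$. Then, for $|b|\le1$,*
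$$\big|\mathbb E[(F\circ\mathsf T_b-F)H]\big|\le C\sqrt{\Omega/\log r}.$$
*Every limit state is translation invariant, even after conditioning on its spatial tail $\sigma$-field.*

*(ii) For $k\ne0$,*
$$\mathbb E|\hat u(k,t)|^2\le C_k\sqrt{\Omega/\log r}.\tag{2.3}$$
*In every limit state, $\mathcal S([k-1/r,k+1/r])$ obeys the same bound for all real $k\neq0$ and all $r\ge2$. In particular, there is no Bragg peak.*

*Conversely, if some species has a rigid class, then there are a network and initial data that satisfy (H1) and have long-range order.*

The conditioning in (i) matters. A periodic pattern with a uniformly random phase is translation invariant, but its phase can be read off at infinity. Part (i) excludes such states, even if the wavelength is also random.

**Theorem 2.** *Suppose that no species has a rigid class and that (H1) and (H2) hold. Then the bounds in Theorem 1(ii) improve to*
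$$C_k\,r^{-\theta},\qquad\theta=\frac{ck^2}{\Omega+k^2}.\tag{2.4}$$
*Moreover, for $k\ne0$ and $1\le\tau\le t$,*
$$\Big|\mathbb E\big[\hat u(k,t)\,\overline{\hat u(k,t-\tau)}\big]\Big|\le C_k\Big(e^{-ck^2\tau/(\Omega L)}+\tau^{-c}\Big).\tag{2.5}$$

**Theorem 3.** *Suppose that $\mu_\sigma>0$ in every state, and that initially each unit interval contains at most $C_0\Omega$ molecules. Then (H1) and (H2) hold, with $\gamma=1$ and uniformly in $\Omega$ and $L$, for each of the following:*

*(a) the synaptogenesis model (2.2), with any $\beta_1,\beta_2,\rho_1\ge0$ and $\rho_2,\varepsilon>0$;*

*(b) any network in which every reaction with products has the form $\emptyset\to Z_i$ and has bounded $f_\nu$.*

*Theorems 1 and 2 therefore apply to these models with no further hypothesis.*

Theorem 3 is proved in appendix A.2. In sections 3 and 4 we assume (H1) and, except for the converse, that there is no rigid class.

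## 3 Deformation of the space-time history

### 3.1 Decomposition of transport into flights

We first cut the motion of a molecule into pieces whose endpoints have a smooth density. A motor's endpoint will be moved by changing the time at which it switches.

**Lemma 1.** *There is a probability density $q$, supported in $(-1,1)$ and with $\sqrt q\in C^1$, such that the free motion of a molecule can be generated as a sequence of flights of the following form.*

*A flight starting at $(y,s)$ draws a mark from one of finitely many laws, determined by the species and internal state. Independently, it draws $\xi$ with density $q$. The mark specifies a duration $T\ge1$, a number $d$, a function $w(\tau,\xi)$, and either a degradation time in $(0,T]$ or the internal state at the start of the next flight.*

*While the molecule survives, its position at time $s+\tau$, for $0\le\tau<T$, is $y+w(\tau,\xi)$. The end of the flight is the point $(y+d+\xi,s+T)$, where the next flight, if any, starts. The function $w$ is 1-Lipschitz in $\xi\in[-1,1]$, and $w(0,\xi)=0$. The size*
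$$\ell=\max\Big(T,\ |d|+1,\ \sup_{\tau,\xi}|w|\Big)$$
*depends only on the mark and has moments of all orders.*

The proof is in appendix A.1. We draw each flight in full when it starts. Its end is therefore defined even if the molecule is degraded or consumed first. We write $\ell_a$ for the size of the current flight of molecule $a$. Distances in space-time are taken in the maximum norm.

A molecule starts at most three flights in a time interval of length two. Hence, for any rectangle $Q$ with sides at least 1,
$$\#\{\text{flights starting in }Q\}\le3\Omega\int_QN.\tag{3.1}$$

### 3.2 Integration by parts

Fix $t$, and consider all reactions and flights begun by time $t$. The **nodes** are the reaction centres, the product positions and the ends of flights. Each node has a position $y_\alpha$ and a time $s_\alpha$. The **skeleton** consists of everything else: the initial configuration, the times, types and reactant labels of the reactions, and the marks and starting states of the flights. It determines the list of nodes and their times.

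By the likelihood formula for marked point processes [23], the conditional density of the node positions, given the skeleton, is proportional to
$$W=\prod_{\text{reactions }e}\lambda_e\ \prod_{\text{flights }\omega}q(\xi_\omega)\ \exp\Big(-\int_0^t\Lambda(s)\,ds\Big),\qquad\Lambda=\sum_{\nu,\mathbf a}\int\lambda\,dz\,d\mathbf y.$$
Here $\xi_\omega$ is the end position minus the start position minus $d$. The function $W$ is Lipschitz on a finite-dimensional torus.

Let $\phi(x,s)$ be a Lipschitz function with constant $g$ that vanishes at $s=0$. Define
$$\mathcal D=\sum_\alpha\phi(y_\alpha,s_\alpha)\,\partial_{y_\alpha},\qquad\delta=\sum_\alpha\partial_x\phi(y_\alpha,s_\alpha)+\mathcal D\log W.$$
For Lipschitz $F$ we then have
$$\sum_\alpha\partial_{y_\alpha}\big(\phi(y_\alpha,s_\alpha)FW\big)=(\mathcal DF+F\delta)W.\tag{3.2}$$
All derivatives exist almost everywhere. Differentiation under the time integral is justified by Fubini's theorem and dominated convergence.

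We now express $\delta$ as a martingale. A molecule in flight satisfies
$$\mathcal DX_a(s)=\phi(\text{start})+\partial_\xi w\cdot\big(\phi(\text{end})-\phi(\text{start})\big).\tag{3.3}$$
For a possible reaction at time $s$, put
$$\tilde{\mathcal D}=\phi(z,s)\partial_z+\sum_l\phi(y_l,s)\partial_{y_l}+\sum_a\mathcal DX_a(s)\,\partial_{X_a},$$
$$\psi=\partial_x\phi(z,s)+\sum_l\partial_x\phi(y_l,s)+\tilde{\mathcal D}\log\lambda,$$
with $\psi=0$ where $\lambda=0$. Total derivatives in $z$ and $y_l$ integrate to zero, so $\mathcal D\Lambda=\sum_{\nu,\mathbf a}\int\lambda\psi\,dz\,d\mathbf y$. It follows that
$$\delta=\Big[\sum_e\psi_e-\int_0^t\sum_{\nu,\mathbf a}\int\lambda\psi\,dz\,d\mathbf y\,ds\Big]+\sum_\omega\chi_\omega,\tag{3.4}$$
where
$$\chi_\omega=\frac1{q(\xi)}\,\partial_\xi\Big[q(\xi)\big(\phi(\text{end})-\phi(\text{start})\big)\Big].$$
The first term of (3.4) is a compensated sum over reactions. Each $\chi_\omega$ has mean zero given the past and its mark.

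**Lemma 2.** *There is $p_0\geq1$ such that*
$$\sum_{\nu,\mathbf a}\int\lambda\psi^2\,d\mathbf y\le Cg^2\Big(\Omega N(z,s)^{p_0}+\sum_{a:\,|X_a-z|\le1}\ell_a^4\Big),\qquad\int\chi_\omega^2\,q\,d\xi\le Cg^2\ell_\omega^2.$$

*Proof.* The second bound follows from $|\phi(\text{end})-\phi(\text{start})|\le g\ell_\omega$ and $\int q'^2/q<\infty$.

For the first, let sums over $a$ run over the molecules within distance 1 of $z$. There are at most $\Omega N$ of them, where $N=N(z,s)$. Since $\lambda$ is invariant under a common translation, we may subtract $\phi(z,s)$ from every coefficient of $\tilde{\mathcal D}$. By (3.3), the new coefficients satisfy
$$|\mathcal DX_a-\phi(z,s)|\le3g\ell_a,\qquad|\phi(y_l,s)-\phi(z,s)|\le g.$$
Thus $|\mathbf u|\le CN$ and $|\tilde{\mathcal D}\mathbf u|\le Cg\bar\ell$, where $\bar\ell=\Omega^{-1}\sum_a\ell_a$. Using $\sqrt\lambda\,\tilde{\mathcal D}\log\lambda=2\tilde{\mathcal D}\sqrt\lambda$ and the assumptions on $\sqrt K$ and $\sqrt{f_\nu}$, we obtain
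$$\sqrt\lambda\,|\psi|\le Cg\,\Omega^{(1-m)/2}N^{p_1}\Big(1+\bar\ell+\sum_{l=1}^m\ell_{a_l}\Big)$$
for some $p_1$.

Now square, integrate over $|y_l-z|\le1$, and sum over the at most $(\Omega N)^m$ tuples. Since $\bar\ell^{\,2}\le N\Omega^{-1}\sum_a\ell_a^2$, the result is at most $Cg^2N^{p_2}(\Omega+\sum_a\ell_a^2)$ for some $p_2$. Finally, use $N^{p_2}\ell_a^2\le N^{2p_2}+\ell_a^4$. ∎

### 3.3 Localization to shells

Let $\varrho(x,s)$ be either $\max(|x-x_0|,|t-s|)$ or $|t-s|$. Choose radii
$$t>R_0>R_1>\dots>R_n\ge1,$$
with $2R_0\le L$ in the first case. Assume that the gaps $\Delta_j=R_{j-1}-R_j$ are all at least $\Delta$, where $\Delta\ge20$. Put
$$Q_j=\{\varrho\le R_j\},\qquad A_j=Q_{j-1}\setminus Q_j.$$

Let $\phi_j$ equal 1 for $\varrho\le R_j+\Delta_j/3$ and 0 for $\varrho\ge R_{j-1}-\Delta_j/3$. On the *ramp* between these values, let it be linear in $\varrho$. Write $\mathcal D_j$ and $\delta_j$ for the corresponding $\mathcal D$ and $\delta$. Let $\mathcal G_j$ be the $\sigma$-field generated by the skeleton and by the labels and positions of the nodes outside $Q_{j-1}$. These $\sigma$-fields increase with $j$.

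Put $\ell_0=\Delta/20$. Call a flight *long* if $\ell>\ell_0$, and *short* otherwise. Let $B$ be the event that some long flight has $\varrho(\text{start})\le R_0+3\ell$. This inequality holds automatically for a start in $Q_0$, so $B\in\mathcal G_1$.

An **inner observable** is a smooth function $F$ of finitely many sums $\sum_a\varphi(X_a(t))$. Here each $\varphi$ is smooth, may depend on the species, and is supported in $\{\varrho(\cdot,t)\le R_n\}$. We write $F'=\partial_b(F\circ\mathsf T_b)|_{b=0}$, and assume $F,F'\in L^8$.

**Lemma 3.** *Let $I=C_1\Omega\max_j|A_j|/\Delta_j^2$, with $C_1$ sufficiently large. There are square-integrable martingales of finite variation, starting at zero, with final values $M_j$ and final predictable quadratic variations $V_j$, such that the following hold.*

*(i) For $j\ne l$, the $j$th martingale and its variation have no jump in common with the $l$th martingale or its variation.*

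*(ii) On $B^c$, the variables $M_j$ and $V_j$ are $\mathcal G_{j+1}$-measurable.*

*(iii) For every inner observable, $\mathbb E[F'+FM_j\mid\mathcal G_j]=0$ on $B^c$.*

*(iv) $\mathbb EV_j\le I$. Under (H2), also $\mathbb P(V_j>I)\le C\Delta^{-\gamma}$.*

*(v) For every $p$, $\mathbb P(B)\le C_p\Omega|Q_0|\Delta^{-p}$.*

*Proof.* Let $\Gamma_j$ be the set on which $\varrho$ is within $3\ell_0$ of its range on the $j$th ramp. Define the $j$th martingale by (3.4) with $\phi=\phi_j$, keeping only the following terms:

- reactions, both in the sum and in the compensator, for which $(z,s)\in\Gamma_j$ and no molecule within distance 1 of $z$ is on a long flight;
- short flights that start in $\Gamma_j$.

These restrictions are predictable, provided that each mark is revealed before its $\xi$. When several draws occur at the same time, we stop the clock and reveal them one at a time in a fixed order. The sets $\Gamma_j$ are disjoint, so each draw affects at most one martingale. This proves (i).

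We use two geometric facts. First, a short flight passing within distance 1 of a point has both endpoints within $2\ell_0+1\le3\ell_0$ of that point. Second, on $B^c$ the endpoints and the path of every long flight lie in $\{\varrho>R_0+2\}$.

Since $6\ell_0<\Delta/3$, every node that enters $M_j$ or $V_j$ lies in $A_j$. On $B^c$, a flight with an endpoint in $Q_j$ is short, and so does not come within distance 1 of $\Gamma_j$. Thus $M_j$ and $V_j$ can be computed from the skeleton and the nodes outside $Q_j$. This proves (ii).

On $B^c$, all the discarded terms of (3.4) vanish. Indeed, $\phi_j$ is constant within distance $3\ell_0$ of any point outside $\Gamma_j$, and a common translation gives $\psi=\chi=0$. Also, $\phi_j$ vanishes near the endpoints of every long flight and within $3\ell_0$ of every reaction centre that such a flight can influence. Hence $M_j=\delta_j$ on $B^c$.

Likewise, on $B^c$ every molecule in $Q_n$ at time $t$ has $\phi_j=1$ at both endpoints of its flight. By (3.3), $\mathcal D_jF=F'$. Given $\mathcal G_j$, each remaining node ranges over a time slice of $Q_{j-1}$, and their joint density is proportional to $W$. A slice is either the whole ring or an arc near whose ends $\phi_j=0$. Integrating (3.2) over these nodes therefore produces no boundary term, which proves (iii).

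For (iv), note that a flight is within spatial distance 1 of a set of points $(z,s)$ of area at most $2\ell$. Lemma 2 gives
$$V_j\le\frac{C}{\Delta_j^2}\Big(\Omega\int_{A_j}N^{p_0}+\sum_{\omega\text{ starting in }A_j}\ell_\omega^5\Big).$$
The shell $A_j$ is a union of at most four rectangles, each with sides at least 1 and area at least $\Delta$. The sizes have uniformly bounded conditional moments. By (3.1), the last sum is therefore at most $C\Omega\int_{A_j}N$ plus a martingale of variance at most $C\Omega|A_j|$. Taking expectations gives $\mathbb EV_j\le I$, and hence square integrability. The tail bound follows from (H2) and Chebyshev's inequality.

Finally, by (3.1) and (H1), for each fixed $\ell\geq1$ the expected number of flights starting in $\{\varrho\le R_0+3\ell\}$ is at most $C\Omega|Q_0|\ell^2$. Each mark is drawn from one of finitely many laws, after its starting point is known. Summing over these laws gives
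$$\mathbb P(B)\le C\Omega|Q_0|\sum\mathbb E\big[\ell^2\mathbf 1_{\ell>\ell_0}\big],$$
and (v) follows from Lemma 1. ∎

## 4 Absence of long-range order

### 4.1 A correlation inequality

An **outer observable** is a function $H\in L^8$ of the configuration at some time $s\le t$, restricted to $\{\varrho>R_0+\Delta\}$. On $B^c$, a flight with an endpoint in $Q_0$ does not reach this region. Hence $\mathbf 1_{B^c}H$ is $\mathcal G_1$-measurable.

**Proposition 4.** *Let $F$ be an inner observable and $H$ an outer observable. Then*
$$\big|\mathbb E[\mathbf 1_{B^c}F'H]\big|\le\|FH\|_2\sqrt{I/n}.\tag{4.1}$$
*If (H2) holds, $k\ne0$ and $\vartheta=I/(I+k^2)$, then*
$$|\mathbb E[FH]|\le\|FH\|_4\Big(\vartheta^{n/2}+Cn\Delta^{-\gamma/12}+\mathbb P(B)^{1/2}\Big)+\frac n{|k|}\|(F'+ikF)H\|_2.\tag{4.2}$$

*Proof.* By Lemma 3(iii), $\mathbb E[\mathbf 1_{B^c}F'H]=-\mathbb E[\mathbf 1_{B^c}FHM_j]$ for every $j$. The $M_j$ are orthogonal, so their average has second moment at most $I/n$. Averaging over $j$ and applying Cauchy–Schwarz gives (4.1).

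For (4.2), put $\eta=k/(I+k^2)$ and
$$\Psi_j=1-\eta k-i\eta M_j.$$
Since $(1-\eta k)^2+\eta^2I=\vartheta$, we have $\mathbb E|\Psi_j|^2\le\vartheta\le1$. If $G$ is bounded, $\mathcal G_j$-measurable and zero on $B$, then Lemma 3(iii) gives
$$\mathbb E[GFH\Psi_j]=\mathbb E[GFH]+i\eta\,\mathbb E[G(F'+ikF)H].\tag{4.3}$$
Thus inserting $\Psi_j$ barely changes the expectation when $F'\approx-ikF$.

The product of these factors is nevertheless small:
$$\mathbb E\prod_{l\le j}|\Psi_l|^2\mathbf 1_{V_l\le I}\le\vartheta^j.\tag{4.4}$$
To see this, let $\tilde M_l(s)=\int_0^s\mathbf 1_{\langle M_l\rangle\le I}\,dM_l$. The integrand is predictable, and $\langle\tilde M_l\rangle\le I$. The process
$$(1-\eta k)^2+\eta^2\big(\tilde M_l^2+I-\langle\tilde M_l\rangle\big)$$
is a nonnegative martingale starting at $\vartheta$. On $\{V_l\le I\}$ its final value is at least $|\Psi_l|^2$. These processes have finite variation and, by Lemma 3(i), no common jumps. Their product is therefore a nonnegative local martingale, hence a supermartingale. This proves (4.4).

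We now insert the factors from the outermost shell inwards, truncating at the level $\kappa=\Delta^{\gamma/6}$. Put
$$G_0=\mathbf 1_{B^c},\qquad\tilde G_j=G_{j-1}\Psi_j\mathbf 1_{V_j\le I},\qquad G_j=\tilde G_j\mathbf 1_{|\tilde G_j|\le\kappa}.$$
By Lemma 3(ii), $G_{j-1}$ is $\mathcal G_j$-measurable. By (4.4), $\|G_j\|_2\le\|\tilde G_j\|_2\le\vartheta^{j/2}$. Hölder's inequality gives
$$\begin{aligned}\big|\mathbb E[FH(G_{j-1}\Psi_j-G_j)]\big|&\le\|FH\|_4\Big(\|\tilde G_j\|_2\,\mathbb P(|\tilde G_j|>\kappa)^{1/4}+\kappa\|\Psi_j\|_2\,\mathbb P(V_j>I)^{1/4}\Big)\\&\le\|FH\|_4\big(\kappa^{-1/2}+C\kappa\Delta^{-\gamma/4}\big)\le C\|FH\|_4\,\Delta^{-\gamma/12}.\end{aligned}$$
Combine this with (4.3) for $G=G_{j-1}$, use $|\eta|\le1/|k|$, and sum over $j$. The two remaining terms are bounded by
$$|\mathbb E[G_nFH]|\le\vartheta^{n/2}\|FH\|_2,\qquad|\mathbb E[\mathbf 1_BFH]|\le\mathbb P(B)^{1/2}\|FH\|_2.$$
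This proves (4.2). ∎

### 4.2 Spatial order and the power spectrum

We prove Theorem 1 and (2.4). By (H1), the quantities to be estimated are bounded. If $r$ is bounded or $r\le\Omega$, then $\sqrt{\Omega/\log r}\ge c$ and $r^{-\theta}\ge ce^{-Ck^2}$, so there is nothing to prove. Assume then that $r$ is large and $r\ge\Omega$.

Take $\varrho=\max(|x-x_0|,|t-s|)$ and
$$R_j=2^{-j}\sqrt r,\qquad n=\lfloor\tfrac14\log_2r\rfloor,\qquad\Delta=R_n\ge r^{1/4}.$$
Then $|A_j|=12\Delta_j^2$, so $I=12C_1\Omega$, independently of $r$. This is the step that requires one space dimension. Lemma 3(v) with $p=12$ gives $\mathbb P(B)\le C/r$.

*Translation invariance.* Take $x_0=0$. Suppose first that $F$ is a smooth function, with bounded derivatives, of sums $\sum_a\varphi(X_a(t))$ supported in a small neighbourhood of the given window. Its translates by at most 1 are inner observables. Applying (4.1) to them and integrating gives
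$$\big|\mathbb E[(F\circ\mathsf T_b-F)H]\big|\le\sqrt{I/n}+2\mathbb P(B)\le C\sqrt{\Omega/\log r}.$$
This bound involves no derivative of $F$, so it extends to measurable $F$ by approximation.

For fixed $r$ and continuous local $F$ and $H$, the bound passes to any limit state. There it again extends to measurable functions. Letting $r\to\infty$ gives $\mathbb E[(F\circ\mathsf T_b)H]=\mathbb E[FH]$ for every bounded local $F$ and every bounded tail-measurable $H$. This proves Theorem 1(i).

*Power spectrum.* Let $\zeta$ be a fixed smooth probability density, rescaled to have support in $[-r^{1/4},r^{1/4}]$. Define the local amplitude
$$F_x=\frac1\Omega\sum_a\zeta(X_a(t)-x)\,e^{-ikX_a(t)}.$$
By (H1) and Minkowski's inequality,
$$\|F_x\|_8\le C,\qquad\|F_x'+ikF_x\|_8\le Cr^{-1/4}.$$
If $|x-x'|\ge4\sqrt r$ and $x_0=x$, then $F_x$ is inner and $\overline{F_{x'}}$ is outer. Inequality (4.1) gives
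$$\big|\mathbb E[F_x\overline{F_{x'}}]\big|\le C_k\sqrt{\Omega/\log r}.\tag{4.5}$$
Under (H2), we use (4.2) and $\vartheta\le\exp(-k^2/(I+k^2))$ to get
$$\big|\mathbb E[F_x\overline{F_{x'}}]\big|\le C_k\big(\vartheta^{n/2}+r^{-\gamma/48}\log r\big)\le C_kr^{-\theta}.\tag{4.6}$$

Let $\bar F$ be the average of $F_x$ over an arc of length at least $r/2$. The pairs with $|x-x'|<4\sqrt r$ form a fraction $O(r^{-1/2})$ of all pairs. Hence $\mathbb E|\bar F|^2$ also obeys (4.5) and, under (H2), (4.6). If the arc is the whole ring, then $\bar F=\hat u(k,t)$. This proves the bounds on the ring.

For a limit state and any real $k\neq0$, take the arc $[-r/4,r/4]$. The bound on $\mathbb E|\bar F|^2$ passes to the limit by Fatou's lemma. The weight in $\bar F$ is $e^{-ikx}$ times a probability density supported in $[-r/2,r/2]$. The Fourier transform of that density has modulus at least $1/2$ on $[-1/r,1/r]$. Therefore
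$$\mathcal S([k-1/r,k+1/r])\le4\,\mathbb E|\bar F|^2.$$
This completes Theorem 1(ii) and (2.4).

*The converse.* Suppose that a species has a rigid class with velocity $v$. Take no reactions and $L\in h\mathbb N$. At every point of $h\mathbb Z/L\mathbb Z$, place $\lceil\Omega\rceil$ molecules in one fixed state of that class.

The number of molecules counted by $N(x,s)$ is a sum of independent Bernoulli variables. Its mean is $O(\Omega)$, because the law is invariant under shifts by $h$ and displacements over bounded times have finite mean. Thus (H1) holds. All positions remain in $h\mathbb Z+vt$, so $|\hat u(2\pi/h,t)|\ge1/h$ for all $t$ and all such $L$. ∎

### 4.3 Loss of positional memory on a finite ring

It remains to prove (2.5). We may assume that $\tau$ is large and $\tau\ge\Omega L$, since otherwise the bound follows from (H1) by enlarging $C_k$. Take
$$\varrho=|t-s|,\qquad n=\lfloor\log\tau\rfloor,\qquad\Delta=\frac{\tau}{4n},\qquad R_j=\frac\tau2-j\Delta.$$
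Then $|A_j|=2L\Delta$, so $I=8C_1\Omega Ln/\tau$. Lemma 3(v) gives $\mathbb P(B)\le C/\tau$.

The observable $F=\hat u(k,t)$ is inner and satisfies $F'=-ikF$ exactly. The observable $H=\overline{\hat u(k,t-\tau)}$ is outer. Moreover,
$$\vartheta^{n/2}\le\exp\Big(-\frac n4\min\Big(1,\frac{k^2}{I}\Big)\Big)\le e^{-n/4}+e^{-ck^2\tau/(\Omega L)}.$$
Substituting in (4.2) proves (2.5) and completes Theorem 2. ∎

## 5 Discussion

For the continuum synaptogenesis model, the deterministic Turing region is not a phase with long-range order at any finite copy number. A periodic solution of the rate equations may describe the pattern well over long distances and times, but the pattern does not stay in register indefinitely. This supports the use in [4] of a spectral peak, rather than broken symmetry, as the criterion for a pattern. Kim and Bressloff also point to motor pausing as an effect missing from their model. Adding finitely many pausing states does not change our conclusions, as long as degradation persists in each state.

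The time scale $\Omega L$ in (2.5) is proportional to the total number of molecules. It agrees with the scale on which a stable bump is known to diffuse in a Hawkes model on the circle [24]. We do not claim that the spatial bound (2.4) is sharp. It becomes effective only when $\log r$ is of order $\Omega/k^2$. A phase-diffusion heuristic suggests exponential decay in the synaptogenesis model, over a length of order $\Omega$, and proving this remains open. For networks outside Theorem 3, the density bounds are hypotheses that must be checked.

Our theorems do not cover the fixed compartments of [4], and no equally general statement holds for lattice particle systems. Gács [15] constructed a translation-invariant, finite-range system on $\mathbb Z$ with positive rates and two distinct stationary laws. Run independent copies of it on the even and the odd sites, one in each law. The combined dynamics is translation invariant, but this stationary state has period two. Whether the particular compartment model of [4] can lock to its lattice in this way is an open question.

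## Appendix A Transport and density estimates

### A.1 Proof of Lemma 1

Choose $q$ with $\sqrt q\in C^1$, supported in a sufficiently small interval about zero. Let $P_\sigma$ be the law of the free motion during one unit of time, starting in state $\sigma$.

We claim that $P_\sigma\ge p_*P_\sigma'$ for some $p_*\in(0,1/2)$ and some probability law $P_\sigma'$ of the following form. The motion is determined by some random data and an independent $\xi\sim q$. The displacement at each time is 1-Lipschitz in $\xi$. Either the molecule is degraded, or its total displacement is $d'+\xi$. The number $d'$, the final state and any degradation time do not depend on $\xi$.

The states reachable from $\sigma$ do not form a rigid class, so one of three cases applies.

*Degradation is reachable.* Let $P'_\sigma$ be $P_\sigma$ conditioned on degradation before time 1, and ignore $\xi$.

*Diffusion is reachable, but degradation is not.* Put $V(\tau)=2\int_0^\tau D_{\sigma(s)}\,ds$. With positive probability $V(1)\ge c$. Given the internal path and the hops, the Brownian displacement is a bridge plus $GV(\tau)/V(1)$, where $G$ is an independent centred Gaussian variable of variance $V(1)$. When $c\le V(1)\le C$, the density of $G$ dominates a fixed multiple of $q$. Take $G=\xi$.

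*Neither is reachable.* Then some sequence of switches from $\sigma$ ends with a change of velocity from $v'$ to $v''\ne v'$. Consider the event that these are the only switches and that there are no hops. The joint density of the switching times is bounded below on the set where the last time $\tau_*$ lies in $[1/3,2/3]$ and the others precede $1/3$. Take
$$\tau_*=\frac12+\frac{\xi}{v'-v''}.$$
The derivative of the position with respect to $\xi$ is 0 before $\tau_*$ and 1 afterwards. Extend the position as a constant in $\xi$ on each side of the interval supporting $q$. This proves the claim.

At the start of each unit interval, toss a coin with success probability $p_*$. On success use $P'_\sigma$, and otherwise use $(P_\sigma-p_*P'_\sigma)/(1-p_*)$. This reproduces the free motion. Treat a degraded molecule as frozen, and continue tossing. End the flight after the first successful interval, and put everything except its $\xi$ into the mark.

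The duration is geometric. The maximal displacement in each interval has uniformly bounded conditional moments, since both laws are dominated by multiples of $P_\sigma$. Varying $\xi$ changes the displacement by at most 2. Hence $\ell$ has moments of all orders. ∎

### A.2 Proof of Theorem 3

We first treat (a). The autocatalytic production of activator is controlled by the logarithmic growth of the inhibitor, an idea used for the deterministic equations in [25]. We turn it into a pathwise bound by independent random variables. We condition on the initial configuration throughout.

*Construction.* Choose $h_0>0$ so that $K\ge K(0)/2$ on $[-3h_0,3h_0]$. Divide space-time into equal cells $\mathsf c$, with width in $[h_0/2,h_0]$ and a fixed duration $h_1$ satisfying $h_1\max|v_\sigma|\le h_0/2$.

Let $\Lambda_{i,\mathsf c}(s)$ be the integrated rate, up to time $s$, of production of species $i$ with centre in $\mathsf c$. We use the random time change representation [26]. Each pair $(i,\mathsf c)$ has an independent unit Poisson process, and a point fires when $\Lambda_{i,\mathsf c}$ reaches it. Each point independently carries a uniform variable that selects the centre, the offset $y-z$, and the whole free life of the new molecule.

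The *reach* of a molecule is one plus its lifetime plus its greatest distance from its centre (or initial position). It has moments of all orders. Let $\Sigma_{i,\mathsf c}(x)$ be the sum of the fourth powers of the reaches of the Poisson points in $[0,x]$. Let $\Sigma^0_{\mathsf c}$ be the same sum for the initial molecules in $\mathsf c$.

Call an inhibitor *good* if it survives for time $h_1$ and stays within $2h_0$ of its centre during that time. This has a fixed positive probability. Let $\Pi_{\mathsf c}(x)$ count the good points in $[0,x]$. Define
$$Y_{\mathsf c}=1+\frac{\Sigma^0_{\mathsf c}}\Omega+\sup_{x\ge0}\frac{\Omega+x}{\Omega+\Pi_{\mathsf c}(x)}+\sum_i\sup_{x\ge0}\frac{\Sigma_{i,\mathsf c}(x)}{\Omega+x}.$$

The $Y_{\mathsf c}$ are independent, and their moments are bounded uniformly in $\Omega\ge1$. For the initial term this follows from Minkowski's inequality. If $x_j$ is the $j$th good point, then the suprema are at most $1+\sup_jx_j/j$ and $\sup_j\Sigma_{i,\mathsf c}(j)/j$. These are suprema of averages of independent, identically distributed variables with all moments. Doob's inequality for reverse martingales bounds their moments.

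*Pathwise bound.* Stop the process at a finite time or after a fixed number of reactions, whichever comes first. At that time put
$$a_{i,\mathsf c}=1+\Lambda_{i,\mathsf c}/\Omega.$$
Let $J(\mathsf c)\propto(1+|\mathsf c|)^{-4}$ be a probability kernel on the cylinder of cell indices. Its normalizing constant is bounded above and below, uniformly in $L$. Extend all fields by zero to negative times.

A molecule from $\mathsf c'$ can come within distance 2 of $\mathsf c$ only if its reach is at least $c(1+|\mathsf c-\mathsf c'|)$. The number of molecules of species $i$ that come this close to $\mathsf c$ is therefore at most
$$C\Omega\,\big(J*(Ya_i)\big)_{\mathsf c}.\tag{A.1}$$
Put $U=J*(Ya_1)$, so that $U\ge J(0)$ at nonnegative times. By (A.1), $u_1\le CU_{\mathsf c}$ throughout $\mathsf c$. Hence
$$a_{2,\mathsf c}\le CU_{\mathsf c}^2.\tag{A.2}$$

Each good inhibitor made in $\mathsf c$ contributes at least $K(0)/(2\Omega)$ to $u_2$ throughout the remainder of the cell. For $(z,s)\in\mathsf c$ it follows that
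$$\varepsilon+u_2(z,s)\ge c\Big(1+\frac{\Pi_{\mathsf c}(\Lambda_{2,\mathsf c}(s))}{\Omega}\Big)\ge\frac{c}{Y_{\mathsf c}}\Big(1+\frac{\Lambda_{2,\mathsf c}(s)}{\Omega}\Big).$$
Comparing the two rates in (2.2), and using $\rho_2>0$, we obtain
$$d\Lambda_{1,\mathsf c}\le C\Omega\,ds+CY_{\mathsf c}\,\frac{d\Lambda_{2,\mathsf c}}{1+\Lambda_{2,\mathsf c}/\Omega}.$$
Integration over the duration of the cell gives $a_1\le CY(1+\log a_2)$. With (A.2), this yields
$$Ya_1\le CY^2U^{1/2}\le CY^4+\tfrac12\,J*(Ya_1).$$

We iterate this inequality. The remainder $2^{-j}J^{*j}*(Ya_1)$ tends to zero almost surely, because the stopped field $a_1$ is bounded and $J^{*j}*Y$ has bounded mean. Therefore
$$Ya_1\le C\sum_{j\ge0}2^{-j}J^{*j}*Y^4.\tag{A.3}$$
The right side is almost surely finite and does not depend on the stopping rule. Together with (A.2), it bounds the number of reactions in each cell. Thus the process does not explode, and the stopping can be removed.

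*Conclusion.* Combine (A.1)–(A.3) with $YU^2\le Y^2+U^4$ and Jensen's inequality. This gives a deterministic kernel $J'\ge0$, of uniformly bounded mass, such that $N\le(J'*Y^{16})_{\mathsf c}$ on each cell $\mathsf c$. By Jensen's inequality again,
$$N^p\le C_p\,(J'*Y^{16p})_{\mathsf c}.$$
Taking expectations proves (H1).

For a rectangle $Q$ with sides at least 1, we also get $\int_QN^p\le\sum_{\mathsf c}b_{\mathsf c}Y_{\mathsf c}^{16p}$, with deterministic weights satisfying $0\le b_{\mathsf c}\le C_p$ and $\sum b_{\mathsf c}\le C_p|Q|$. By independence, this sum has mean and variance $O(|Q|)$. Chebyshev's inequality proves (H2) with $\gamma=1$.

In case (b), $a_i\le C$ for every species, and reactions without products can only shorten lives. Define $Y$ without the term involving $\Pi$. Then (A.1) gives $N\le CJ*Y$, and the same conclusion follows. ∎
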